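# ONE SLACK VECTOR MAKES THE CQ METHOD STRONGLY CONVERGENT FOR THE CONSISTENT SFPMOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CQ method for the split feasibility problem with multiple output sets may converge only weakly, and the usual remedies change the method. We change the variables instead, writing the unknown as the difference of two vectors with nonnegative coordinates in a fixed orthonormal basis. The CQ method then converges strongly on every consistent problem, with a suitable constant stepsize or a norm-free one, and with the sets used in any order in which each occurs infinitely often. The iterates of FISTA also converge strongly whenever a least-squares solution exists. Among all closed convex liftings whose fibres affinely span the space of slack variables, we characterize those that force strong convergence of the CQ method: they are exactly the ones with boundedly compact sections. In infinite dimensions, such a lifting cannot use only finitely many scalar slacks, and with finitely many slack vectors it cannot be orthogonally invariant.

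**Keywords.** CQ method; Fejér monotonicity; Lifting; Split feasibility problem; Strong convergence.

## 1. INTRODUCTION

Let $H$ and $H_1$ be real Hilbert spaces, let $C\subset H$ and $Q\subset H_1$ be nonempty closed convex sets, and let $A:H\to H_1$ be bounded and linear. The split feasibility problem of Censor and Elfving [15] asks for a point $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ method [13]:
$$x_{n+1}=P_C\big[x_n-rA^*(I-P_Q)Ax_n\big].\tag{1.1}$$
Reich, Truong and Mai [29] introduced the split feasibility problem with multiple output sets (SFPMOS), in which one seeks
$$x\in C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i)\tag{1.2}$$
for bounded linear mappings $A_i:H\to H_i$ and nonempty closed convex sets $Q_i\subset H_i$. They extended (1.1) to
$$x_{n+1}=P_C\Big[x_n-r\sum_{i=1}^NA_i^*(I-P_{Q_i})A_ix_n\Big],\tag{1.3}$$
which we also call the CQ method. If a solution exists and $r>0$ is small enough, both iterations converge weakly. Hundal's example [22] shows that they need not converge in norm; see [30].

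Two remedies are in common use. Reich, Truong and Mai added a viscosity term in the manner of Halpern [20]. Xue and Cui [31] used a hybrid projection, after first treating $C$ as one more output set whose operator is the identity. We adopt this convention, omit $C$ when it is the whole space, and renumber. The solution set is then $\mathscr S=\bigcap_{i=1}^NA_i^{-1}(Q_i)$, and we put
$$G(x)=\sum_{i=1}^NA_i^*(I-P_{Q_i})A_ix,\qquad \rho(x)^2=\sum_{i=1}^N\|(I-P_{Q_i})A_ix\|^2,\qquad \Lambda=\sum_{i=1}^N\|A_i\|^2.\tag{1.4}$$
Xue and Cui compute $z_n=x_n-r_nG(x_n)$, where either $0<r\le r_n\le1/\Lambda$ or $r_n=\rho(x_n)^2/\|G(x_n)\|^2$. The second choice needs no operator norms, as in [25]. They then project $x_0$ onto the intersection of two half-spaces built from $x_0$, $x_n$ and $z_n$. This device is due to Haugazeau [21], and Bauschke and Combettes [4] made it a general weak-to-strong principle.

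Both remedies steer the iterates to a prescribed solution, and this costs speed. The CQ method converges linearly under linear regularity assumptions [14], whereas Haugazeau's method need not [28]. The rates obtained for Halpern's method in [2] are sublinear too.

In this paper, we obtain strong convergence from (1.3) itself. Moving $C$ to the outputs leaves its place in (1.3) vacant, and we fill that place with a set that does not depend on the data. Fix an orthonormal basis of $H$, and let $y^+$ be the vector obtained from $y$ by replacing its negative coordinates by zero. Write the unknown as $x=u-v$, where $u$ and $v$ have nonnegative coordinates. The CQ method for the resulting equivalent problem is
$$u_{n+1}=\Big(u_n-\frac{r_n}2G(x_n)\Big)^+,\qquad v_{n+1}=\Big(v_n+\frac{r_n}2G(x_n)\Big)^+,\qquad x_n=u_n-v_n.\tag{1.5}$$
On a consistent problem, these iterates are bounded for the usual stepsizes. In addition, every coordinate of $u_n+v_n$ is nondecreasing. Hence a single vector of $H$ dominates all the iterates, and they lie in a compact set.

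We develop this observation for a general *lifting*. By this we mean a closed convex set $D\subset H\times E$, where $E$ is a Hilbert space of slack variables, such that every fibre $\{s:(x,s)\in D\}$ has affine hull $E$. Our main result, Theorem 6.3, states the following.

> The CQ method converges strongly on the lifted form of every consistent SFPMOS, from every starting point in $D$, if and only if every section $\{x:(x,s)\in D\}$ is boundedly compact.

This holds both for constant stepsizes in $(0,2/\Lambda)$ and for the norm-free stepsize. The sufficiency comes from a compactness property of the lifted problem, so it serves other algorithms as well. We apply it to projections taken in an unrestricted order, to averaged mappings with summable errors, and to FISTA. The necessity shows that, in infinite dimensions, neither finitely many scalar slacks nor an orthogonally invariant lifting with finitely many slack vectors can replace (1.5).

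Method (1.5) stores two vectors and has no new parameter. It keeps the linear and Hölder rates that error bounds give for the CQ method. Unlike the limit in [31], its limit need not be the solution nearest to $x_0$.

Several ingredients have precedents. The substitution $x=u-v$ is standard in linear programming, and it was combined with gradient projection in [18] to handle an $\ell^1$ penalty. Such a penalty is known to give norm convergence in $\ell^2$ [17], but it alters the problem. Lattice arguments were used in [3, 9] to prove norm convergence of projection methods for certain pairs consisting of a positive cone and an affine subspace. It is also classical that a Fejér monotone sequence converges strongly when its target set has an interior point [5, Proposition 5.10]; see [16] for quasi-Fejér sequences. The last two groups of results impose hypotheses on the given sets. To our knowledge, neither the strong convergence of (1.5) for arbitrary consistent data nor the characterization above has appeared in the literature.

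Section 2 collects the tools. Section 3 introduces the lifted problems and proves their compactness property. Sections 4 and 5 treat the CQ method and its accelerated form. Section 6 proves the converse.

## 2. PRELIMINARIES

All Hilbert spaces are real, and products carry the Hilbert product norm. We write $d(x,F)$ for the distance from $x$ to a set $F$, and $\rightharpoonup$ for weak convergence. Affine hulls are algebraic: no closure is taken. We assume $\Lambda>0$, and we call the SFPMOS *consistent* if $\mathscr S\ne\emptyset$.

**Definition 2.1.** A closed set is *boundedly compact* if its intersection with every closed ball is compact. A sequence $\{w_n\}$ is *quasi-Fejér* with respect to a nonempty set $F$ if
$$\sum_n\max\{0,\|w_{n+1}-p\|^2-\|w_n-p\|^2\}<\infty\qquad\text{for every }p\in F.$$
It is *Fejér monotone* if all these terms vanish.

This is the weakest of the three notions studied in [16]. A nonnegative real sequence whose positive increments are summable has bounded variation. In particular, $\|w_n-p\|$ converges for each $p\in F$.

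For $J\subset\{0,1,\dots,N\}$, define $G_J$ and $\rho_J$ by restricting the first two sums in (1.4) to $i\in J\setminus\{0\}$. The index $0$ is reserved for the lifting.

**Lemma 2.2.** *For all $x\in H$ and all $J$, the following hold.*

1. $\|G_J(x)\|^2\le\Lambda\rho_J(x)^2$.
2. *If $A_iz\in Q_i$ for every $i\in J\setminus\{0\}$, then $\langle G_J(x),x-z\rangle\ge\rho_J(x)^2$.*
3. *The function $f=\frac12\rho^2$ is convex, and its gradient $G$ is $\Lambda$-Lipschitz.*

*Proof.* Assertion (1) is the Cauchy–Schwarz inequality. For (2), sum the inequalities $\langle y-P_{Q_i}y,y-q\rangle\ge\|y-P_{Q_i}y\|^2$ with $y=A_ix$ and $q=A_iz$. For (3), recall that $\frac12d(\cdot,Q_i)^2$ is convex and has the nonexpansive gradient $I-P_{Q_i}$ [5]. □

The next lemma is the Hilbert space case of a theorem of Orlicz [27].

**Lemma 2.3.** *Let $\{s_n\}$ lie in a Hilbert space $E$. If $\sum_n|\langle s_{n+1}-s_n,e\rangle|<\infty$ for every $e\in E$, then $\{s_n\}$ converges strongly.*

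*Proof.* By the closed graph theorem, there is $M$ such that $\sum_n|\langle s_{n+1}-s_n,e\rangle|\le M\|e\|$ for all $e$. Take $n_0<\dots<n_k$ and put $b_l=s_{n_l}-s_{n_{l-1}}$. Then $\|\sum_l\pm b_l\|\le M$ for every choice of signs. Averaging the squares over all choices gives $\sum_l\|b_l\|^2\le M^2$. Since the indices were arbitrary, $\{s_n\}$ is a Cauchy sequence. □

**Lemma 2.4.** *Let $F$ be a closed convex subset of a Hilbert space $E$ whose affine hull is $E$. Then $F$ contains a bounded closed convex set $B$ such that $B-B$ is a neighbourhood of $0$.*

*Proof.* Intersect $F$ with a closed unit ball centred at one of its points. The resulting set $B$ has the same affine hull as $F$. The set $B-B$ is convex and symmetric, and it spans $E$, so $E=\bigcup_nn(B-B)$. It is also weakly compact, hence closed. By Baire's theorem it has an interior point, and by symmetry and convexity $0$ is one. □

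**Lemma 2.5.** *In a Hilbert space, let $b_{n+1}=(1-\alpha_n)b_n+\alpha_nc_n$, where $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$. If $c_n\to c$, then $b_n\to c$.*

*Proof.* For $n>m$, we have $\|b_n-c\|\le\|b_m-c\|\prod_{k=m}^{n-1}(1-\alpha_k)+\sup_{k\ge m}\|c_k-c\|$. Let $n\to\infty$ and then $m\to\infty$. □

## 3. EQUIVALENT LIFTED PROBLEMS

Let $E$ be a Hilbert space. For $D\subset H\times E$, define the *fibres* and the *sections* of $D$ by
$$D(x)=\{s\in E:(x,s)\in D\},\qquad D^{-1}(s)=\{x\in H:(x,s)\in D\}.$$

**Definition 3.1.** A closed convex set $D\subset H\times E$ is a *lifting* of $H$ if, for every $x\in H$, the fibre $D(x)$ is nonempty and has affine hull $E$. A lifting is *tight* if all its sections are boundedly compact.

Given a lifting $D$, the *lifted problem* is to find a point of
$$\widehat{\mathscr S}=\{(x,s)\in D:\ A_ix\in Q_i,\ i=1,\dots,N\}.\tag{3.1}$$
It has the form (1.2), with constraint set $D$ and operators $(x,s)\mapsto A_ix$. The output sets and the operator norms are unchanged. Since every fibre is nonempty, the first components of the points of $\widehat{\mathscr S}$ are exactly the points of $\mathscr S$.

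**Example 3.2.** Let $K\subset H$ be a closed convex cone with $K-K=H$, and put
$$D_K=\{(u-v,u+v):u,v\in K\}=\{(x,s)\in H\times H:\ s+x\in K,\ s-x\in K\}.$$
The fibre over $u-v$ contains $u+v+K$, so $D_K$ is a lifting. Its sections are the order intervals $[-s,s]=(K-s)\cap(s-K)$. The map $(u,v)\mapsto(u-v,u+v)$ is $\sqrt2$ times an orthogonal transformation, and therefore
$$P_{D_K}(z,s)=(u-v,u+v),\qquad u=P_K\frac{s+z}2,\quad v=P_K\frac{s-z}2.\tag{3.2}$$

Now fix an orthonormal basis $\{e_\alpha\}$ of $H$, write $x^\alpha=\langle x,e_\alpha\rangle$, and take $K=\{x:x^\alpha\ge0\text{ for all }\alpha\}$. With absolute values and inequalities understood coordinatewise, we obtain the *coordinate lifting*
$$D_+=\{(x,s):|x|\le s\}.$$
The coordinate tails of the points of $[-s,s]$ are bounded by those of $s$. Thus $[-s,s]$ is closed and totally bounded, and $D_+$ is tight.

For $s\ge0$, formula (3.2) is very simple. A pair of coordinates with $|z^\alpha|\le s^\alpha$ is left alone. Otherwise $|z^\alpha|$ and $s^\alpha$ are both replaced by their mean, and the sign of $z^\alpha$ is kept.

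The two parts of Definition 3.1 have different roles. Large fibres make the slack variable converge.

**Lemma 3.3.** *Let $D$ be a lifting, $z\in H$, $w_n=(x_n,s_n)\in H\times E$ and $\beta_n\ge0$. Suppose that, for every $\sigma\in D(z)$, the sequence*
$$b_n(\sigma)=\|w_n-(z,\sigma)\|^2+\beta_n$$
*has summable positive increments. Then $\{w_n\}$ is bounded and $\{s_n\}$ converges strongly.*

*Proof.* Each sequence $\{b_n(\sigma)\}$ has bounded variation. In particular, $\{w_n\}$ is bounded. For $\sigma,\sigma'\in D(z)$,
$$b_n(\sigma)-b_n(\sigma')=2\langle s_n,\sigma'-\sigma\rangle+\|\sigma\|^2-\|\sigma'\|^2,$$
so $\{\langle s_n,\sigma'-\sigma\rangle\}$ has bounded variation. Every $e\in E$ is a finite linear combination of such differences $\sigma'-\sigma$. Hence Lemma 2.3 applies. □

Small sections then pass compactness from the slack variable to the original one.

**Lemma 3.4.** *Let $D$ be a tight lifting. If $w_n=(x_n,s_n)$ is bounded, $d(w_n,D)\to0$ and $\{s_n\}$ converges strongly, then $\{w_n\}$ has a strongly convergent subsequence.*

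*Proof.* Replacing $w_n$ by $P_Dw_n$, we may assume that $w_n\in D$. Let $s=\lim s_n$. By Lemma 2.4, there are a bounded closed convex set $B\subset D(0)$ and $\delta>0$ such that $B-B$ contains the closed ball of radius $\delta$ about $0$. Choose $n_1<n_2<\cdots$ with $\|s_{n_k}-s\|\le2^{-k}\delta$, and write
$$s_{n_k}-s=2^{-k}(p_k-q_k),\qquad p_k,q_k\in B.$$
Put $p=\sum_{j\ge1}2^{-j}p_j$ and $\sigma_k=p-2^{-k}p_k+2^{-k}q_k$. Each $\sigma_k$ is a countable convex combination of points of $B$, so $\sigma_k\in B$. Moreover, $s_{n_k}+\sigma_k=s+p$.

The midpoint of $(x_{n_k},s_{n_k})$ and $(0,\sigma_k)$ belongs to $D$. Thus all the points $x_{n_k}/2$ lie in the single section $D^{-1}((s+p)/2)$. They form a bounded sequence, so a subsequence converges strongly. □

Taking $\beta_n=0$ and combining the two lemmas, we obtain the compactness property of the lifted problem.

**Theorem 3.5.** *Every tight lifting $D$ has the following property.*

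**(P)** *If $\{w_n\}$ is quasi-Fejér with respect to $\{z\}\times D(z)$ for some $z\in H$, then every subsequence along which $d(w_n,D)\to0$ has a strong cluster point.*

When the problem is consistent, $\widehat{\mathscr S}$ contains a set $\{z\}\times D(z)$. Hence, for a tight lifting, every weakly convergent sequence that approaches $D$ and is quasi-Fejér with respect to $\widehat{\mathscr S}$ converges strongly. It does not matter which algorithm produced it.

## 4. ITERATIVE METHOD WITH CONSTANT OR VARIABLE STEPSIZES

We now apply the CQ method to (3.1). Each iteration may use only some of the sets.

**Algorithm 4.1.** Let $D$ be a lifting and $w_0=(x_0,s_0)\in H\times E$. Take sets $J_n\subset\{0,1,\dots,N\}$ such that every index belongs to infinitely many of them. For $n\ge0$, compute
$$z_n=x_n-r_nG_{J_n}(x_n),\qquad w_{n+1}=(x_{n+1},s_{n+1})=\begin{cases}P_D(z_n,s_n),&0\in J_n,\\(z_n,s_n),&0\notin J_n.\end{cases}$$
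The stepsize is either constant,
$$r_n=r\in(0,2/\Lambda),\tag{4.1}$$
or variable,
$$r_n=\frac{\rho_{J_n}(x_n)^2}{\|G_{J_n}(x_n)\|^2},\tag{4.2}$$
with $r_n=0$ if the denominator vanishes.

We call the algorithm *simultaneous* if $w_0\in D$ and $J_n=\{0,\dots,N\}$ for all $n$. It is then exactly (1.3), with stepsize $r_n$, for the lifted problem. For $D=D_+$ it becomes (1.5), by (3.2).

**Theorem 4.2.** *Let the SFPMOS be consistent, and let $D$ be a lifting with property* (P), *for instance $D_+$. With either stepsize, Algorithm 4.1 converges strongly to a point $(x^*,s^*)\in D$ with $x^*\in\mathscr S$.*

*Proof.* Write $\rho_n=\rho_{J_n}(x_n)$ and $G_n=G_{J_n}(x_n)$. Set $c=r(2-r\Lambda)$ in case (4.1), and $c=1/\Lambda$ in case (4.2). Let $p=(z,\sigma)\in D$ satisfy $A_iz\in Q_i$ for all $i\in J_n\setminus\{0\}$. By Lemma 2.2,
$$\|z_n-z\|^2\le\|x_n-z\|^2-2r_n\rho_n^2+r_n^2\|G_n\|^2\le\|x_n-z\|^2-c\rho_n^2.$$
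In case (4.2), the last step uses $r_n\ge1/\Lambda$ when $G_n\ne0$, and $\rho_n=0$ when $G_n=0$. Since $P_D$ is nonexpansive and fixes $p$, we get
$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-c\rho_n^2.\tag{4.3}$$
In particular, $\{w_n\}$ is Fejér monotone with respect to $\widehat{\mathscr S}$, and $\rho_n\to0$. Infinitely many iterates lie in $D$. By (P), there is a strong cluster point $w^*=(x^*,s^*)\in D$.

We show that $x^*\in\mathscr S$ by an argument familiar from compact and finite-dimensional settings [1, 11]. Suppose that $V=\{i\ge1:A_ix^*\notin Q_i\}$ is nonempty. There is $\delta>0$ such that
$$d(A_ix,Q_i)\ge\delta\qquad\text{whenever }i\in V\text{ and }\|x-x^*\|\le\delta.$$
Choose $n$ such that $\|w_n-w^*\|\le\delta$ and $\rho_k<\delta$ for all $k\ge n$. Let $m\ge n$ be the first index for which $J_m$ meets $V$. For $n\le k<m$, inequality (4.3) holds at step $k$ with $p=w^*$. Therefore $\|w_m-w^*\|\le\delta$, which gives $\rho_m\ge\delta$, a contradiction.

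Thus $w^*\in\widehat{\mathscr S}$. The sequence $\|w_n-w^*\|$ is nonincreasing and has a subsequence tending to zero, so $w_n\to w^*$. □

The iterations with $0\in J_n$ may be arbitrarily rare. With $D_+$, the coordinates in the chosen basis are therefore needed only occasionally.

Products of projections taken in an unrestricted order can diverge in norm, even for three closed subspaces [24]. Lifting removes this difficulty for arbitrary closed convex sets.

**Corollary 4.3.** *Let $C_1,\dots,C_N\subset H$ be closed convex sets with a common point. Start anywhere in $H\times H$, and project onto $D_+,C_1\times H,\dots,C_N\times H$ in any order in which each set occurs infinitely often. Then the iterates converge strongly, and the first component of the limit lies in $\bigcap_iC_i$.*

*Proof.* Apply Theorem 4.2 with $A_i=I$, $Q_i=C_i$, one-element sets $J_n$ and stepsize (4.2). This stepsize equals $1$ whenever $G_{J_n}(x_n)\ne0$. □

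Next we show that the coordinate lifting preserves the rates obtained from error bounds. Once (4.5) below is known, the argument is the standard one; compare [8, 14].

**Theorem 4.4.** *Let the SFPMOS be consistent, and let Algorithm 4.1 be simultaneous, with $D=D_+$ and $d_0=d(x_0,\mathscr S)>0$. Let $c=r(2-r\Lambda)$ for stepsize* (4.1), *and $c=1/\Lambda$ for stepsize* (4.2). *Then*
$$\|x_n-x^*\|\le2\sqrt2\,d(x_n,\mathscr S)\quad(n\ge0),\qquad\sum_{n=0}^\infty\rho(x_n)^2\le\frac{2d_0^2}c.\tag{4.4}$$
*Suppose also that $d(x,\mathscr S)\le\kappa\rho(x)^\gamma$ whenever $\|x-x_0\|\le3d_0$, where $\kappa>0$ and $0<\gamma\le1$.*

1. *If $\gamma=1$, then $\|x_n-x^*\|\le2\sqrt2\,d_0\big(1-\frac c{2\kappa^2}\big)^{n/2}$.*
2. *If $\gamma<1$, then $\|x_n-x^*\|=O\big(n^{-\gamma/(2-2\gamma)}\big)$.*

*Proof.* Put $W_n=d(w_n,\widehat{\mathscr S})^2$. Since $|x_n|\le s_n$, the point $(z,s_n+|z-x_n|)$ belongs to $\widehat{\mathscr S}$ for every $z\in\mathscr S$. Hence
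$$d(x_n,\mathscr S)^2\le W_n\le2\,d(x_n,\mathscr S)^2.\tag{4.5}$$
Using (4.3) with $p=P_{\widehat{\mathscr S}}w_n$, we find
$$W_{n+1}\le W_n-c\rho(x_n)^2,\qquad\|w_m-w_n\|\le2\sqrt{W_n}\quad(m\ge n).$$
This proves (4.4). It also gives $\|x_n-x^*\|\le2\sqrt{W_n}$ and $\|x_n-x_0\|\le2\sqrt2\,d_0<3d_0$.

The error bound therefore applies to every $x_n$. Together with (4.5), it yields
$$W_{n+1}\le W_n-c\,(2\kappa^2)^{-1/\gamma}W_n^{1/\gamma}.$$
For $\gamma=1$, assertion (1) follows by induction. For $\gamma<1$, we may assume that all $W_n$ are positive. Put $\nu=1/\gamma-1$. Convexity of $t\mapsto t^{-\nu}$ gives
$$W_{n+1}^{-\nu}-W_n^{-\nu}\ge\nu W_n^{-\nu-1}(W_n-W_{n+1})\ge\nu c\,(2\kappa^2)^{-1/\gamma}.$$
Thus $W_n=O(n^{-1/\nu})$, which proves (2). □

**Remark 4.5.** The limit may differ from $P_{\mathscr S}x_0$. In $\mathbb R^2$, take $N=1$, $A_1=I$, $Q_1=\{(a,b):a+b\le0\}$, $r=1$ and $x_0=s_0=(1,0)$. The simultaneous algorithm with $D_+$ converges to $x^*=(1/3,-1/3)$, whereas $P_{\mathscr S}x_0=(1/2,-1/2)$.

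Property (P) is not specific to split problems. The next result covers every averaged nonexpansive mapping with a fixed point. This includes the proximal point and Douglas–Rachford operators, whose unlifted iterates may converge only weakly [12, 19]. No demiclosedness assumption is needed.

**Theorem 4.6.** *Let $D$ be a tight lifting, and let $T:H\to H$ be continuous with $\operatorname{Fix}(T)\ne\emptyset$. Assume that, for some $c>0$,*
$$\|Tx-z\|^2\le\|x-z\|^2-c\|x-Tx\|^2\qquad(x\in H,\ z\in\operatorname{Fix}(T)).$$
*If $\sum_n\|\xi_n\|<\infty$, then the iteration $(x_{n+1},s_{n+1})=P_D(Tx_n+\xi_n,s_n)$ converges strongly from any starting point, and $\lim x_n\in\operatorname{Fix}(T)$.*

*Proof.* Write $w_n=(x_n,s_n)$, and let $p=(z,\sigma)\in D$ with $Tz=z$. Then
$$\|w_{n+1}-p\|\le\|(Tx_n,s_n)-p\|+\|\xi_n\|\le\|w_n-p\|+\|\xi_n\|,$$
so $\{w_n\}$ is bounded. Squaring the first inequality gives, for some constant $M_p$,
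$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-c\|x_n-Tx_n\|^2+M_p\|\xi_n\|.$$
Thus $\{w_n\}$ is quasi-Fejér with respect to the set of all such $p$, and $x_n-Tx_n\to0$. Theorem 3.5 supplies a strong cluster point $w^*=(x^*,s^*)\in D$. By continuity, $Tx^*=x^*$. Hence $\|w_n-w^*\|$ converges, and its limit must be zero. □

## 5. ITERATIVE METHOD WITH INERTIAL STEPS

Accelerated methods are not Fejér monotone in general, and for this reason Lemma 3.3 allows the extra term $\beta_n$. We apply FISTA [7], with its original parameters, to the lifted problem. Consistency is not required here. Let $\mathscr M$ be the set of minimizers of $f=\frac12\rho^2$, that is, the set of least-squares solutions, and put $\widehat{\mathscr M}=\{(z,\sigma)\in D:z\in\mathscr M\}$. For a consistent problem, $\mathscr M=\mathscr S$.

**Algorithm 5.1.** Take $w_{-1}=w_0\in D$ and $t_0=0$. For $n\ge0$, compute
$$\begin{cases}t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big),\\[2pt]\tilde w_n=(\tilde x_n,\tilde s_n)=w_n+\dfrac{t_n-1}{t_{n+1}}(w_n-w_{n-1}),\\[6pt]w_{n+1}=(x_{n+1},s_{n+1})=P_D\big(\tilde x_n-\Lambda^{-1}G(\tilde x_n),\ \tilde s_n\big).\end{cases}$$

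Weak convergence of FISTA with these parameters was settled only recently; see [10, 23]. The energy in the following proof is that of [7], and the argument for uniqueness of the cluster point follows [10, 23]. The lifting adds compactness.

**Theorem 5.2.** *Let $D$ be a tight lifting, and suppose that $\mathscr M\ne\emptyset$. Then Algorithm 5.1 converges strongly to a point of $\widehat{\mathscr M}$, and*
$$f(x_n)-\min f\le\frac{2\Lambda\,d(w_0,\widehat{\mathscr M})^2}{(n+1)^2}\qquad(n\ge1).\tag{5.1}$$
*For $D=D_+$, the numerator is at most $4\Lambda\,d(x_0,\mathscr M)^2$.*

*Proof.* Put $F(x,s)=f(x)-\min f$. This function is convex and has a $\Lambda$-Lipschitz gradient. For $q\in D$, these two properties and the characterization of $P_D$ give
$$\begin{aligned}F(w_{n+1})&\le F(q)+\langle\nabla F(\tilde w_n),w_{n+1}-q\rangle+\tfrac\Lambda2\|w_{n+1}-\tilde w_n\|^2\\&\le F(q)+\Lambda\langle\tilde w_n-w_{n+1},w_{n+1}-q\rangle+\tfrac\Lambda2\|w_{n+1}-\tilde w_n\|^2\\&=F(q)+\tfrac\Lambda2\big(\|\tilde w_n-q\|^2-\|w_{n+1}-q\|^2\big).\end{aligned}\tag{5.2}$$
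Define $y_n=t_nw_n-(t_n-1)w_{n-1}$ and $\alpha_n=1/t_{n+1}$. Then $y_0=w_0$, and
$$\tilde w_n=(1-\alpha_n)w_n+\alpha_ny_n,\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_ny_{n+1}.\tag{5.3}$$
For $n\ge1$ we have $(n+1)/2\le t_n\le n$. Thus $\alpha_n\in(0,1]$ and $\sum_n\alpha_n=\infty$.

Fix $p\in\widehat{\mathscr M}$, and take $q=(1-\alpha_n)w_n+\alpha_np$ in (5.2). Since $F(q)\le(1-\alpha_n)F(w_n)$ and $t_{n+1}^2-t_{n+1}=t_n^2$, multiplication by $2t_{n+1}^2/\Lambda$ shows that
$$\mathcal E_n(p)=\|y_n-p\|^2+\frac{2t_n^2}\Lambda F(w_n)$$
is nonincreasing. As $\mathcal E_0(p)=\|w_0-p\|^2$, this proves (5.1). The bound for $D_+$ follows as in (4.5).

Now apply Lemma 3.3 to $\{y_n\}$, with any $z\in\mathscr M$ and $\beta_n=2t_n^2F(w_n)/\Lambda$. The sequence $\{y_n\}$ is bounded, and its slack component converges strongly. By (5.3) and Lemma 2.5, the same is true of $\{w_n\}$. Lemma 3.4, applied to each subsequence, shows that $\{w_n\}$ is relatively compact. By (5.1), its strong cluster points lie in $\widehat{\mathscr M}$.

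Let $p$ and $p'$ be two such points. Since $\mathcal E_n(p)-\mathcal E_n(p')$ converges, so does $\langle y_n,p-p'\rangle$. By (5.3) and Lemma 2.5, $\langle w_n,p-p'\rangle$ converges as well. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. Hence $\{w_n\}$ converges strongly. □

The proof uses only that $f$ is convex, has a $\Lambda$-Lipschitz gradient and attains its minimum. The theorem therefore holds for every function with these properties.

## 6. NECESSITY OF COMPACT SECTIONS

To prove the converse of Theorem 4.2, we place a divergent CQ orbit inside an arbitrary closed convex set that is not boundedly compact. The idea of making successive quarter turns into new directions is Hundal's [22]; see also [6, 26]. Here the orbit must stay in a prescribed set, which need not contain exactly orthogonal directions. We therefore build a polygon satisfying strict inequalities, and then make the algorithm follow it exactly.

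**Lemma 6.1.** *Let $\Omega\subset H$ be closed and convex, but not boundedly compact. Then $\Omega$ contains a sequence $\{a_j\}$ that converges weakly but not strongly and satisfies*
$$\inf_{k\ge j+2}\langle a_k-a_{j+1},a_{j+1}-a_j\rangle>0\qquad(j\ge0).\tag{6.1}$$

*Proof.* Some sequence in $\Omega$ converges weakly to a point of $\Omega$ while staying at a positive distance from it. After a translation, this point is $0$. By convexity, there are $\lambda_0>0$ and unit vectors $y_i\rightharpoonup0$ with $2\lambda_0y_i\in\Omega$.

Call a finite list $a_0,\dots,a_n$ *admissible* if
$$\langle b-a_{j+1},a_{j+1}-a_j\rangle>0\qquad\text{for }0\le j<n\text{ and }b\in\{0\}\cup\{a_k:j+2\le k\le n\}.\tag{6.2}$$
Start with $i_0=0$ and the one-point list $a_0=\lambda_0y_0$. At stage $m\ge1$, suppose that we have an admissible list ending at $a_n=\lambda_{m-1}y_{i_{m-1}}$, where $0<\lambda_{m-1}\le\lambda_0$. Put $L=2^{m+3}$ and $\theta=\pi/(2L)$. Let $\zeta$ be the complex number with modulus $\cos^2\theta$ and argument $\theta$. Append the points
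$$a_{n+k}=\lambda_{m-1}\big[(\operatorname{Re}\zeta^k)\,y_{i_{m-1}}+(\operatorname{Im}\zeta^k)\,y_i\big],\qquad1\le k\le L.$$
We claim that the longer list is admissible for all large $i$. There are finitely many new inequalities in (6.2), so it suffices to show that each left-hand side has a positive limit as $i\to\infty$.

First let $j<n$ and $b=a_{n+k}$. Then $b$ tends weakly to $(\operatorname{Re}\zeta^k)a_n$, and $0\le\operatorname{Re}\zeta^k<1$. The left-hand side of (6.2) is an affine function of $b$ that is positive at $0$ and nonnegative at $a_n$. Its limit is therefore positive.

Next let $j=n+l$ with $0\le l<L$. Since $\langle y_{i_{m-1}},y_i\rangle\to0$, the limit can be computed in the complex plane. Apart from the factor $\lambda_{m-1}^2|\zeta|^{2l}$, its value for $b=0$ is
$$\operatorname{Re}\zeta-|\zeta|^2=\cos^3\theta-\cos^4\theta>0.$$
For $b=a_{j+k}$ with $2\le k\le L-l$, it is
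$$\operatorname{Re}\big[(\zeta^k-\zeta)\overline{(\zeta-1)}\big]=|\zeta-1|^2\sum_{h=1}^{k-1}\operatorname{Re}\zeta^h>0.$$
This proves the claim. Fix a suitable $i=i_m>i_{m-1}$.

The new list ends at $\lambda_my_{i_m}$, where
$$\lambda_m=\lambda_{m-1}\cos^{2L}\theta\ge\lambda_{m-1}(1-L\theta^2)=\lambda_{m-1}(1-\pi^22^{-m-5}).$$
Hence $\lambda_m\ge(1-\pi^2/32)\lambda_0$ for all $m$. Every point added at stage $m$ has the form $\alpha y_{i_{m-1}}+\beta y_{i_m}$ with $0\le\alpha,\beta\le\lambda_0$. So the infinite sequence lies in $\Omega$ and tends weakly to $0$, but not strongly.

Finally, for fixed $j$, the terms in (6.1) are positive. They converge to the left-hand side of (6.2) at $b=0$, which is positive too. This proves (6.1). □

**Proposition 6.2.** *Let $\Omega\subset H$ be closed and convex, but not boundedly compact. Define $A:H\to H\times\mathbb R$ by $Ax=(x,0)$. For each of the stepsizes $r_n=1$ and $r_n=\rho(x_n)^2/\|G(x_n)\|^2$, there are a closed convex set $Q$ with $A^{-1}(Q)\ne\emptyset$ and a point $x_0\in\Omega$ such that the iteration*
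$$x_{n+1}=x_n-r_nG(x_n),\qquad G=A^*(I-P_Q)A,\tag{6.3}$$
*stays in $\Omega$ and does not converge strongly.*

*Proof.* Take $\{a_j\}$ from Lemma 6.1, with weak limit $a$. Put
$$\delta_j=\|a_{j+1}-a_j\|>0,\qquad g_j=\frac{a_{j+1}-a_j}{\delta_j},\qquad M=1+\sup_{j,k}\|a_j-a_k\|.$$
We shall choose numbers $\eta_j>0$ and
$$0\le\varepsilon_j\le\min\Big\{1,\ \frac{\delta_j\delta_{j+1}}M,\ \inf_{k\ge j+2}\langle a_k-a_{j+1},g_j\rangle\Big\}.\tag{6.4}$$
The upper bound is positive by (6.1). Define
$$\ell_j(x)=\varepsilon_j+\langle a_{j+1}-x,g_j\rangle,\qquad Q=\{(x,h):h\ge\eta_j\ell_j(x)\text{ for all }j\}.$$
On the convex hull of $\{a_k\}$, every $\ell_j$ is at most $M$. Also,
$$\ell_j(a_j)=\delta_j+\varepsilon_j,\qquad\ell_j(a_{j+1})=\varepsilon_j,\qquad\ell_j(a_k)\le0\quad(k\ge j+2).\tag{6.5}$$
Letting $k\to\infty$ gives $\ell_j(a)\le0$ for all $j$. Thus $Aa\in Q$.

If $\ell_j(x)>0$, the projection of $(x,0)$ onto the $j$th half-space defining $Q$ is
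$$\big(x',\eta_j\ell_j(x')\big),\qquad\text{where}\quad x'=x+\frac{\eta_j^2\,\ell_j(x)}{1+\eta_j^2}\,g_j,\quad\ell_j(x')=\frac{\ell_j(x)}{1+\eta_j^2}.\tag{6.6}$$
Whenever this point belongs to $Q$, it equals $P_QAx$. In that case
$$G(x)=x-x',\qquad\frac{\rho(x)^2}{\|G(x)\|^2}=\frac{1+\eta_j^2}{\eta_j^2}.$$
One step of (6.3) then sends $x$ to $x'$ for the constant stepsize, and to $x+\ell_j(x)g_j$ for the variable stepsize.

*Variable stepsize.* Take $\varepsilon_j=0$, $\eta_0=1$ and $\eta_{j+1}=\eta_j\delta_j/(2M)$. The sequence $\{\eta_j\}$ is decreasing. For $x=a_j$, the point $x'$ lies on the segment $[a_j,a_{j+1}]$, and
$$\eta_j\ell_j(x')\ge\eta_j\delta_j/2=M\eta_{j+1}>0.$$
For $k>j$ we have $\eta_k\ell_k(x')\le M\eta_{j+1}$. For $k<j$, (6.5) gives $\ell_k(x')\le0$. Thus the point (6.6) belongs to $Q$, and (6.3) sends $a_j$ to $a_{j+1}$. Starting from $a_0$, we get $x_n=a_n$ for all $n$.

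*Constant stepsize.* Set $h_0=1$. Given $h_j>0$, consider the following functions of $\varepsilon_j>0$:
$$\eta_j=\frac{h_j}{\delta_j+\varepsilon_j},\qquad h_{j+1}=\eta_j\varepsilon_j,\qquad m_j=\frac{\log(1+\delta_j/\varepsilon_j)}{\log(1+\eta_j^2)}.$$
The number $m_j$ depends continuously on $\varepsilon_j$ and tends to infinity as $\varepsilon_j\downarrow0$. We can therefore choose $\varepsilon_j>0$ satisfying (6.4) so that $m_j$ is a positive integer. The sequence $\{h_j\}$ is then positive and decreasing, and
$$M\eta_{j+1}\le\frac{Mh_{j+1}}{\delta_{j+1}}=\frac{M\eta_j\varepsilon_j}{\delta_{j+1}}\le\eta_j\delta_j\le h_j.$$

We check that $(a_j,h_j)\in Q$. For $k=j$, and for $k=j-1$ when $j\ge1$, we have $\eta_k\ell_k(a_j)=h_j$. For $k\le j-2$ we have $\ell_k(a_j)\le0$. For $k\ge j+1$,
$$\eta_k\ell_k(a_j)\le M\eta_k\le h_{k-1}\le h_j.$$
By convexity, $(x,\eta_j\ell_j(x))\in Q$ for every $x\in[a_j,a_{j+1}]$.

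Starting at $a_j$, the map $x\mapsto x'$ moves in the direction $g_j$ and divides $\ell_j$ by $1+\eta_j^2$ at each step. By (6.5) and the choice of $m_j$, it reaches $a_{j+1}$ after exactly $m_j$ steps, without leaving the segment. All the corresponding points (6.6) belong to $Q$, so these are steps of (6.3). Hence the orbit of $a_0$ stays on the polygon, which lies in $\Omega$, and visits every $a_j$ in turn. It does not converge strongly. □

We can now state the main result.

**Theorem 6.3.** *For a lifting $D$ of $H$, the following assertions are equivalent.*

1. *Every section of $D$ is boundedly compact.*
2. *$D$ has property* (P).
3. *For every consistent SFPMOS in $H$, every $w_0\in D$ and every constant stepsize* (4.1), *the sequence $\{x_n\}$ of the simultaneous Algorithm 4.1 converges strongly.*
4. *The same holds with the variable stepsize* (4.2).

*Proof.* Theorem 3.5 gives (1) ⇒ (2). Theorem 4.2 gives (2) ⇒ (3) and (2) ⇒ (4).

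Suppose that (1) fails, and let $\Omega=D^{-1}(s)$ be a section that is not boundedly compact. For either stepsize, Proposition 6.2 provides a consistent problem with $N=1$ and $\Lambda=1$, together with an orbit $\{x_n\}\subset\Omega$ that does not converge strongly. The constant stepsize $1$ satisfies (4.1). Start Algorithm 4.1 at $(x_0,s)$. Since $(x_{n+1},s)\in D$ for every $n$, the projection $P_D$ never moves a point, and the iterates are $(x_n,s)$. Thus (3) and (4) both fail. □

For the substitutions of Example 3.2, the condition on the fibres is automatic, and we obtain a complete answer.

**Corollary 6.4.** *Let $K\subset H$ be a closed convex cone with $K-K=H$. The iteration*
$$u_{n+1}=P_K\big(u_n-\tfrac r2G(u_n-v_n)\big),\qquad v_{n+1}=P_K\big(v_n+\tfrac r2G(u_n-v_n)\big)$$
*converges strongly for every consistent SFPMOS, every $r\in(0,2/\Lambda)$ and all $u_0,v_0\in K$ if and only if all the order intervals $[-s,s]$ of $K$ are boundedly compact.*

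*Proof.* Apply Theorems 4.2 and 6.3 to $D_K$, and use (3.2). □

For example, the cone of nonnegative functions in $L^2[0,1]$ does not work, because its order interval $[-1,1]$ contains all the functions $\sin(k\pi t)$. The cone of functions with nonnegative coefficients in a real Fourier basis or an orthonormal wavelet basis does work.

Finally, we show that two features of $D_+$ are unavoidable: its slack is infinite-dimensional, and it is not invariant under changes of basis.

**Corollary 6.5.** *Let $H$ be infinite-dimensional, and let $D\subset H\times E$ be a lifting. The assertions of Theorem 6.3 fail in each of the following cases.*

1. *$E$ is finite-dimensional.*
2. *$E=H^m\times E_0$ for a finite $m$ and a Hilbert space $E_0$, and $D$ is invariant under*
$$(x,s^1,\dots,s^m,\phi)\mapsto(Ux,Us^1,\dots,Us^m,\phi)$$
*for every orthogonal operator $U$ on $H$.*

*Proof.* (1) Suppose that $D$ is tight. Every bounded sequence in $D$ has a subsequence whose slack component converges. By Lemma 3.4, $D$ is boundedly compact. Its projection $H$ is then a countable union of compact sets, contrary to Baire's theorem.

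(2) The affine hull of $D$ is $H\times E$. Hence some affine combination of finitely many points of $D$ has linearly independent components $x,s^1,\dots,s^m$. The Gram determinant of these components is a polynomial in the coefficients of the combination. It does not vanish identically on the hyperplane where the coefficients sum to one, so it does not vanish identically on the simplex. Thus $D$ itself contains a point $(x,s^1,\dots,s^m,\phi)$ with
$$x\notin V=\operatorname{span}\{s^1,\dots,s^m\}.$$
Apply all orthogonal operators that fix $V$ pointwise. We find that the section over $(s^1,\dots,s^m,\phi)$ contains
$$\{P_Vx+y:\ y\in V^\perp,\ \|y\|=d(x,V)\}.$$
This is a sphere of positive radius in an infinite-dimensional affine subspace. Hence the section is not boundedly compact. □
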